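# A DIRECT PROOF OF ROBUST GLOBAL ADAPTIVE EXPONENTIAL STABILIZATION OF DISCRETE-TIME SYSTEMS WITH OBSERVABLE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Karafyllis, Kontorinaki and Papageorgiou on uncertain discrete-time systems. The theorem states that a nominal robust global exponential stabilizer remains one when the unknown parameters are supplied by a dead-beat observer. It assumes uniform finite-time observability of the parameters, boundedness of the dynamics and of the output and parameter sets, and two linear bounds near the equilibrium. The proof follows one solution forward in time and needs no auxiliary lemma, invariant set or continuation of solutions into the past. It also shows that, under the nominal stability and observability assumptions alone, the exponential estimate holds exactly when the two linear bounds hold globally.

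## 1. Introduction

An adaptive controller need not inherit the exponential convergence of the feedback law on which it is based. Schemes that do converge exponentially are known for certain classes of systems: see [6] for linear discrete-time plants and [5] for nonlinear continuous-time plants. For nonlinear discrete-time systems, Karafyllis, Kontorinaki and Papageorgiou [2, Theorem 2.1] obtained robust global exponential stability by coupling a nominal feedback to a dead-beat observer, under assumptions of observability, boundedness and local linear growth. They applied the theorem to freeway traffic, with the nominal feedback of [3] (see also [4]).

The proof in [2] works with sets of states. To each plant state $x$ it attaches the set $\Phi(x)$ of output histories that could have preceded $x$, and from these sets it builds a subset $\Omega$ of the closed-loop state space. A solution starting in $\Omega$ is given an artificial past, so that the observability assumption can be applied to an auxiliary, time-shifted solution. This shows that $\Omega$ is invariant. It is then shown that every solution visits $\Omega$ in each time window of fixed length, and a separate stability lemma completes the argument.

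The purpose of the present work is to prove the whole theorem without these constructions. The observer stores the last $p$ outputs, so after $p$ steps its memory holds the true past of the solution at hand. The observability assumptions can therefore be applied to that solution itself, and they give exact identification at once. After identification, a single inequality, summed over the last $p$ instants, bounds the plant state and the observer memory together.

Several ideas come from earlier work. The theorem and the controller are those of [2]. So are two elementary devices that we keep: boundedness turns a local linear bound into a global one, and such a bound controls a transient of fixed length [2, (2.7)–(2.11)]. The observation that a dead-beat scheme reproduces the nominal control after finitely many steps was used for output feedback in [1, Section 4], and its continuous-time adaptive counterpart underlies [5]. The contribution here is the shorter argument. All comparisons refer to the arXiv text of [2]; the full texts of its journal version and of [4] were not consulted.

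The paper is organized as follows. Section 2 states and proves the theorem. Section 3 applies the same proof to systems with unbounded dynamics, and Section 4 contains concluding remarks.

**Notation.**
* $|x|$ is the Euclidean norm of $x\in\Re^n$, and $Y^p$ is the product of $p$ copies of a set $Y$.
* Time takes non-negative integer values, and $x^+$ is the value of $x$ at the next instant.
* For a signal $y$ and $t\ge p$, we write $y^{(p)}(t)=(y(t-1),\dots,y(t-p))$.

## 2. Exponential Stabilization Of Systems With Unknown Parameters

We use the stability notion of [2]. Let $F:D\times X\to X$, where $X\subseteq\Re^n$, and consider
$$z^+=F(d,z),\quad z\in X,\ d\in D. \tag{2.1}$$

**Definition:** *A point $z^*\in X$ is Robustly Globally Exponentially Stable (RGES) for (2.1), with constants $M\ge1$ and $\sigma>0$, if $|z(t)-z^*|\le M\exp(-\sigma t)|z(0)-z^*|$ for all $t\ge0$, all initial states in $X$ and all input sequences in $D$.*

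The plant and its measured output are
$$x^+=f(d,\theta,x,u),\quad x\in S,\ d\in D,\ u\in U, \tag{2.2}$$
$$y=h(d,\theta,x). \tag{2.3}$$
Here $S,D,U,\Theta,Y$ are non-empty subsets of Euclidean spaces, $f:D\times\Theta\times S\times U\to S$ and $h:D\times\Theta\times S\to Y$. The input $u$ is the control and $d$ is a time-varying disturbance. The parameter $\theta\in\Theta$ is fixed throughout, but the controller does not know it. We also fix $x^*\in S$, $u^*\in U$ and $y^*\in Y$ with $f(d,\theta,x^*,u^*)=x^*$ and $h(d,\theta,x^*)=y^*$ for all $d\in D$.

**(H1)** *There is a mapping $k:\Theta\times Y\to U$ for which the feedback $u=k(\theta,y)$ makes $x^*$ RGES for (2.2), (2.3), with constants $M_0\ge1$ and $\sigma>0$.*

A solution of (2.2), (2.3), with any initial state and any disturbance, is called *admissible* if $u(t)=k(\hat\theta(t),y(t))$ for some sequence $\hat\theta(t)\in\Theta$, $t\ge0$.

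**(H2)** *There are an integer $p\ge1$, a set $A\subseteq Y^p$ and a mapping $\Psi:Y\times A\to\Theta$ such that every admissible solution satisfies $\Psi(y(t),y^{(p)}(t))=\theta$ whenever $t\ge p$ and $y^{(p)}(t)\in A$.*

**(H3)** *There is an integer $m\ge1$ such that, for every admissible solution and every $t\ge m+p$, we have $y^{(p)}(s)\in A$ for some $s\in\{t-m,\dots,t\}$.*

Thus (H2) says that output histories in $A$ reveal the parameter, and (H3) bounds the wait for such a history.

**Theorem 2.1 ([2]):** *Let (H1), (H2), (H3) hold, and let the sets $f(D\times\Theta\times S\times U)$, $Y$ and $\Theta$ be bounded. Suppose that there are a constant $L\ge0$ and neighborhoods $N_1,N_2,N_3$ of $x^*,y^*,\theta$, respectively, such that*
$$\left|f\big(d,\theta,x,k(\hat\theta,h(d,\theta,x))\big)-x^*\right|+|h(d,\theta,x)-y^*|\le L\left(|x-x^*|+|\hat\theta-\theta|\right) \tag{2.4}$$
*for all $d\in D$, $x\in N_1\cap S$, $\hat\theta\in N_3\cap\Theta$, and*
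$$|\Psi(h(d,\theta,x),w)-\theta|\le L\Big(|x-x^*|+\sum_{i=1}^p|w_i-y^*|\Big) \tag{2.5}$$
*for all $d\in D$, $x\in N_1\cap S$, $w=(w_1,\dots,w_p)\in N_2^p\cap A$. Apply to (2.2), (2.3) the dynamic feedback*
$$\begin{aligned}
&w_1^+=y,\qquad w_i^+=w_{i-1}\quad(i=2,\dots,p),\\
&\hat\theta^+=\begin{cases}\hat\theta&\text{if }w\notin A,\\ \Psi(y,w)&\text{if }w\in A,\end{cases}\\
&u=k(\hat\theta,y),
\end{aligned} \tag{2.6}$$
*and define the error of a closed-loop solution by*
$$E(t):=|x(t)-x^*|+\sum_{i=1}^p|w_i(t)-y^*|+|\hat\theta(t)-\theta|. \tag{2.7}$$
*Then there is a constant $M>0$ such that, for every initial condition in $S\times Y^p\times\Theta$ and every disturbance sequence in $D$:*

1) *$E(t)\le M\exp(-\sigma t)E(0)$ for all $t\ge0$;*

2) *$\hat\theta(t)=\theta$ for all $t\ge m+p+1$.*

**Remark:** The rate $\sigma$ is the nominal rate in (H1). In [2] it is also assumed that $f$ and $h$ are locally bounded and that $A$ contains a neighborhood of $(y^*,\dots,y^*)$ relative to $Y^p$. We do not need to impose these conditions.

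**Proof of Theorem 2.1:** Fix a closed-loop solution and put $N:=m+p+1$.

*Step 1: Identification.* The solution is admissible, and (2.6) gives $w(t)=y^{(p)}(t)$ for $t\ge p$. Hence, by (H2),
$$\hat\theta(t+1)=\begin{cases}\hat\theta(t)&\text{if }y^{(p)}(t)\notin A,\\ \theta&\text{if }y^{(p)}(t)\in A,\end{cases}\qquad\text{for all }t\ge p.$$
By (H3), the second case occurs for some $t\in\{p,\dots,m+p\}$. From then on, both cases return $\theta$. This proves statement 2.

*Step 2: Growth.* Let $B$ bound the left-hand sides of (2.4) and (2.5) on their whole domains. Choose $\delta>0$ so that $N_1,N_2,N_3$ contain the open balls of radius $\delta$ about $x^*,y^*,\theta$. Each of the two inequalities has the form $a\le Lb$. It holds by assumption if $b<\delta$, while $a\le B\le(B/\delta)b$ if $b\ge\delta$. After replacing $L$ by $\max(1,L,B/\delta)$, we may therefore use both inequalities without restriction to neighborhoods. Now
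$$E(t+1)=\Big(|x(t+1)-x^*|+|y(t)-y^*|\Big)+\sum_{i=1}^{p-1}|w_i(t)-y^*|+|\hat\theta(t+1)-\theta|.$$
The first term is at most $LE(t)$ by (2.4), and the second is at most $E(t)$. The third is at most $LE(t)$ by (2.5) if $w(t)\in A$, and at most $E(t)$ otherwise. So $E(t+1)\le3LE(t)$, and
$$E(t)\le(3L)^tE(0)\quad\text{for all }t\ge0. \tag{2.8}$$

*Step 3: Decay.* From time $N$ on we have $\hat\theta=\theta$, so the plant runs under the nominal feedback. Using (2.4), and then (H1) with initial state $x(N)$, we get
$$|x(s+1)-x^*|+|y(s)-y^*|\le L|x(s)-x^*|\le LM_0\exp(-\sigma(s-N))E(N)\quad\text{for }s\ge N. \tag{2.9}$$
For $t\ge N+p$, sum (2.9) over $s=t-p,\dots,t-1$ to obtain
$$E(t)=|x(t)-x^*|+\sum_{s=t-p}^{t-1}|y(s)-y^*|\le pLM_0\exp(-\sigma(t-N-p))E(N).$$
Since $pL\le(3L)^p$ and $E(N)\le(3L)^NE(0)$, this gives statement 1 for $t\ge N+p$, with
$$M:=M_0\big(3L\exp(\sigma)\big)^{N+p}.$$
For $t<N+p$, statement 1 with the same $M$ follows from (2.8). The constant $M$ depends on neither the initial condition nor the disturbance. ◁

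## 3. Application to Systems With Unbounded Dynamics

Boundedness was used only to remove the neighborhoods from (2.4) and (2.5). The proof therefore gives an exact condition under which the controller (2.6) is exponentially stabilizing.

**Corollary 3.1:** *Assume only (H1), (H2), (H3). Then every solution of (2.2), (2.3), (2.6) satisfies $\hat\theta(t)=\theta$ for $t\ge m+p+1$, and the following are equivalent:*

**i)** *There are $M,\sigma'>0$ such that every closed-loop solution satisfies $E(t)\le M\exp(-\sigma't)E(0)$ for all $t\ge0$.*

**ii)** *There is $L\ge0$ such that (2.4) and (2.5) hold for all $d\in D$, $x\in S$, $\hat\theta\in\Theta$ and $w\in A$.*

*When these conditions hold, one may take $\sigma'=\sigma$.*

**Proof:** Step 1 uses only (H2) and (H3). If (ii) holds, we may take $L\ge1$, and the derivation of (2.8) and Step 3 apply unchanged. This gives (i) with $\sigma'=\sigma$.

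Conversely, (i) gives $E(1)\le ME(0)$ for every initial condition and every $d(0)\in D$. Taking $w(0)=(y^*,\dots,y^*)$ yields (2.4) with $L=M$. Taking $\hat\theta(0)=\theta$ and $w(0)\in A$ yields (2.5) with $L=M$. ◁

The next example shows that the corollary covers new systems, and that the boundedness assumption cannot simply be deleted from Theorem 2.1.

**Example 3.2:** Let $S=Y=\Re^2$, $\Theta=U=[-1,1]$ and $j\in\{1,2\}$, and consider the disturbance-free system
$$x_1^+=\theta,\qquad x_2^+=(u-\theta)x_2^{\,j},\qquad y=x,$$
with $x^*=y^*=(\theta,0)$. Take $k(\hat\theta,y)=\hat\theta$, $p=m=1$, $A=Y$ and $\Psi(y,w)=y_1$. The nominal closed loop reaches $x^*$ in one step, and every solution has $y_1(t)=\theta$ for $t\ge1$. Hence (H1), (H2), (H3) hold. Inequality (2.5) holds globally with $L=1$, while (2.4) reads
$$|\hat\theta-\theta|\,|x_2|^j+|x-x^*|\le L\left(|x-x^*|+|\hat\theta-\theta|\right).$$
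For $j=1$ this holds globally with $L=3$, so the exponential estimate is valid although $f$ and $Y$ are unbounded. For $j=2$ it holds near the equilibrium, but for any $L$ and any fixed $\hat\theta\ne\theta$ it fails when $|x_2|$ is large. In that case no estimate of the form (i) exists.

## 4. Concluding Remarks

Both conclusions of Theorem 2.1 of [2] were obtained by following one closed-loop solution forward in time. The sets of compatible histories, the auxiliary time-shifted solution, the invariance argument and the general stability lemma of [2] are not needed. The decay of the observer memory $w$, which (H1) alone does not provide and which is left implicit in [2], comes from the same inequality (2.9) as the decay of the plant state.

The freeway result [2, Corollary 3.3] uses the theorem only through its statement, so the present proof can be substituted there. The verification of the hypotheses for the freeway model is a separate matter and has not been repeated here.
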